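# Acyclic Combinations of Dependence Atoms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantifier-free formulas of dependence logic describe how a database relation can be split into parts that obey functional dependencies. Fröhlich, Kolaitis and Meier classified the model checking problem for disjunctions of two dependence atoms and asked about arbitrary quantifier-free formulas. We study the *acyclic* formulas, in which no variable depends on itself through a chain of atoms and equality literals. The number of atoms, their arities and the nesting of connectives are unrestricted.

We prove that, for every acyclic formula and every fixed $d$, model checking is in P or NP-complete on teams of fan-out at most $d$, that is, teams in which each nonempty tuple of determining values occurs with at most $d$ dependent values. For the subclass of *separated* formulas, which encodes every finite-domain constraint satisfaction problem, the dichotomy holds on all teams. With no bound on the fan-out, we also show that $k$-coherence of acyclic formulas is decidable, and so is implication between disjunctions of dependence atoms when the premises are jointly acyclic.

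## 1 Introduction

Real data often satisfy a functional dependency only after they have been divided into parts. Dependence logic [19] expresses such constraints directly. Its formulas are evaluated on *teams*, which are sets of assignments and can be read as database relations. The atom $\mathrm{dep}(\bar x,z)$ states the functional dependency $\bar x\to z$, and a disjunction states that the team is a union of two teams satisfying the respective disjuncts.

Disjunction makes model checking hard even without quantifiers. Kontinen [16] proved that the problem is in NL for a disjunction of two dependence atoms, but NP-complete for $\mathrm{dep}(x,y)\lor\mathrm{dep}(u,v)\lor\mathrm{dep}(u,v)$. Durand et al. [9] found further tractable and intractable cases. Fröhlich, Kolaitis and Meier [12] then showed that, for every disjunction of two dependence atoms, the problem is first-order definable, L-complete or NL-complete.

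Three questions arise from this work.

1. Is there a dichotomy between P and NP-completeness for all quantifier-free formulas [12]?
2. Can implication between disjunctions of dependence atoms be decided [12]?
3. Can one decide whether a quantifier-free formula is *$k$-coherent*, meaning that every violation is witnessed by at most $k$ assignments [1]?

**Contributions.** We give positive answers under an acyclicity condition, with a further restriction for the first question. Draw an arc from each variable of $\bar x$ to $z$ for every atom $\mathrm{dep}(\bar x,z)$, and identify variables that are compared by an equality literal. The formula is *acyclic* if the resulting digraph has no directed cycle.

For example, every combination of $\mathrm{dep}(\mathrm{course},\mathrm{inst})$, $\mathrm{dep}(\mathrm{inst},\mathrm{dpt})$, $\mathrm{dep}(\mathrm{course},\mathrm{dpt})$ and relational literals is acyclic. So are Kontinen's NP-complete formula and five of the six unary patterns in [12]. The exception is $\mathrm{dep}(x,y)\lor\mathrm{dep}(y,x)$.

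Our main theorem states that model checking for an acyclic formula is in P or NP-complete on teams of fan-out at most $d$, for each fixed $d$. In the example, the bound says that a course is listed with at most $d$ instructors, and likewise for the other two atoms. An algorithm finds the case that applies. We remove the bound for *separated* formulas, in which determining and dependent variables are kept apart and the nonempty left-hand sides form mutually incomparable chains. We do not settle unbounded fan-out for the remaining acyclic formulas.

| Formulas | Teams | Problem | Result |
|---|---|---|---|
| acyclic | fan-out $\le d$, with $d$ fixed | model checking | in P or NP-complete (Thm. 6) |
| separated | all | model checking | in P or NP-complete (Thm. 20) |
| premises jointly acyclic, counting the equality literals of the conclusion | all | implication | decidable (Thm. 23) |
| acyclic | all | $k$-coherence | decidable (Thm. 24) |

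*Table 1. Summary of results.*

The dichotomies use the theorem of Bulatov [7] and Zhuk [20] on constraint satisfaction problems (CSPs). Separated formulas encode every finite-domain CSP (Proposition 21), so a result of this strength is needed. The difficult direction is hardness. The unknowns are values of functions at tuples of data. These tuples overlap, and the value of one function can be an argument of another, so an arbitrary CSP instance cannot simply be written as a team. We show that any algebraic source of hardness can be attached to a single element, which can then be copied once for each vertex of a graph.

The closest earlier results outside [9, 12, 16] are the dichotomy for monotone monadic SNP [4, 11] and the description of CSPs by uniform dependence atoms due to Hella and Kolaitis [14]. Ordinary dependence atoms can detect that two values differ, and adding inequality to monotone monadic SNP destroys its dichotomy unless P = NP [11]. We borrow the use of Ramsey theory to obtain finite templates from [5, 15], and its use for decidability from [6]. Other borrowed ideas are credited where they occur.

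## 2 Preliminaries

All structures and teams are finite, and $[n]=\{1,\dots,n\}$. A *formula* is built with $\land$ and $\lor$ from dependence atoms $\mathrm{dep}(\bar x,z)$ and literals $R(\bar x)$, $\neg R(\bar x)$, $x=y$, $x\ne y$. The last two are *equality literals*. We call $\bar x$ the *determinant* of the atom and $z$ its *dependent variable*. An atom with empty determinant is a *constancy atom*.

A team $T$ over a structure $\mathcal M$ satisfies a literal if all its assignments do. It satisfies $\mathrm{dep}(\bar x,z)$ if any two assignments that agree on $\bar x$ agree on $z$. Conjunction is classical. Finally, $T$ satisfies $\varphi_1\lor\varphi_2$ if $T=T_1\cup T_2$ with $T_j$ satisfying $\varphi_j$.

List the *occurrences* of dependence atoms in $\varphi$ as $\alpha_i=\mathrm{dep}(\bar x_i,z_i)$, $i\in[r]$. For partial functions $\bar f=(f_1,\dots,f_r)$, let $\varphi[\bar f]$ be the classical formula obtained by replacing $\alpha_i$ with $f_i(\bar x_i)=z_i$. This equation is false where $f_i$ is undefined. The following Skolem form is standard.

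**Lemma 1.** *We have $(\mathcal M,T)\models\varphi$ if and only if, for some $\bar f$, every $s\in T$ satisfies $\varphi[\bar f]$.*

*Proof.* Use induction on $\varphi$, noting that distinct occurrences use distinct functions. For a disjunction, $\bar f$ yields the split $T_j=\{s\in T\mid s\text{ satisfies }\varphi_j[\bar f]\}$. ∎

**Definition 2.** A *level map* for $\varphi$ is a map $\lambda$ from its variables to $\mathbb N$ such that

- $\lambda(z_i)<\lambda(x)$ for every $i$ and every $x$ in $\bar x_i$, and
- $\lambda(x)=\lambda(y)$ for every equality literal comparing $x$ and $y$.

A formula is *acyclic* if it has a level map.

**Definition 3.** A team $T$ has *fan-out at most $d$* for $\varphi$ if $|\{s(z_i)\mid s\in T,\ s(\bar x_i)=\bar a\}|\le d$ for every non-constancy atom $\alpha_i$ and every $\bar a$.

**Structures with partial functions.** Our auxiliary structures have relations, constants and partial functions. A subset is *closed* if it contains the constants and is closed under the functions. We regard closed subsets as substructures, and an embedding is an isomorphism onto a closed subset. The *base* is the closure of $\emptyset$. The *free amalgam* of structures over a common closed subset is their otherwise disjoint union, with no new tuples in relations or in function domains.

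An *atomic tuple* is a single element, a tuple in a relation, or a tuple in the domain of a function. We say that $C$ is *locally like* $B$ if the closure of every atomic tuple of $C$ embeds into $B$. An *ordered* structure also carries a linear order, which is ignored in this definition.

**Proposition 4** (Evans, Hubička, Nešetřil). *For every ordered structure $B$ and every $q$, there is an ordered structure $C$, locally like $B$, with the following property. For every $q$-colouring of the closed subsets of $C$, there is an ordered copy of $B$ in $C$ in which closed subsets of the same ordered isomorphism type have the same colour.*

We call such a copy *homogeneous*.

*Proof.* Theorem 1.3 of [10] states that the linear orderings of the members of a free amalgamation class, in a language of relations and partial functions, form a Ramsey class. If there are no constants, the structures locally like $B$ form a free amalgamation class. Apply the theorem once for each ordered type of closed subset of $B$.

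If there are constants, first replace each by a constant unary function. The resulting $C$ is a disjoint union of closed parts on which these functions are constant, and each copy of $B$ lies in one part. Some part has the required property, since otherwise bad colourings of the parts would combine into a bad colouring of $C$. ∎

**Operations.** We index the arguments of a 6-ary operation $g$ by the pairs $(i,j)$ of distinct elements of $[3]$, and put

$$g^1(a_1,a_2,a_3)=g\big((a_i)_{(i,j)}\big),\qquad g^2(a_1,a_2,a_3)=g\big((a_j)_{(i,j)}\big).$$

The operation is *Siggers* if $g^1=g^2$. An operation $p$ is *idempotent* if $p(a,\dots,a)=a$. It is *cyclic* if it has arity at least two and is invariant under rotating its arguments. A *polymorphism* of a relational structure is an operation preserving its relations. We call a two-element algebra *trivial* if all its operations are projections.

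**Proposition 5.** *The following results are known.*

1. *The CSP of a finite structure with a Siggers polymorphism is in P* [7, 20].
2. *For a finite idempotent algebra, the following are equivalent: it has a Siggers term; it has a cyclic term; it has cyclic terms of all sufficiently large prime arities; no subalgebra has a trivial quotient* [2, 8, 18].
3. *Suppose a finite digraph has no sources or sinks, and has a closed oriented walk with one more forward arc than backward arcs. If it has an idempotent Siggers polymorphism, then it has a loop* [2, 3].
4. *For a finite, loopless, non-bipartite graph $\Gamma$, deciding whether a graph has a homomorphism to $\Gamma$ is NP-complete* [13].

## 3 Model checking

We consider data complexity, so the formula is fixed.

> **Problem:** $\mathrm{MC}(\varphi)$
> **Input:** A structure $\mathcal M$ and a team $T$ on the variables of $\varphi$.
> **Question:** Does $(\mathcal M,T)\models\varphi$ hold?

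Let $\mathrm{MC}_d(\varphi)$ be the restriction to teams of fan-out at most $d$. Both problems are in NP by Lemma 1.

**Theorem 6.** *For every acyclic formula $\varphi$ and every $d\ge1$, the problem $\mathrm{MC}_d(\varphi)$ is in P or NP-complete. Given $\varphi$ and $d$, one can compute an alternative that holds.*

The disjunction of $d$ copies of $\alpha_i$ expresses the fan-out bound for $\alpha_i$. This gives a version of the theorem for all teams.

**Corollary 7.** *Let $\varphi$ be acyclic. Let $\varphi'$ be the conjunction of $\varphi$ with the $d$-fold disjunctions $\alpha_i\lor\dots\lor\alpha_i$ of all its non-constancy atoms. Then $\mathrm{MC}(\varphi')$ is in P or NP-complete.*

Fix $\varphi$, a level map $\lambda$, and $d$. Let $m$ be the number of occurrences of constancy atoms. We first make the candidate values of the functions part of the input.

**Definition 8.** A *$d$-frame* is a structure whose elements are *rows* and *values*. Unary predicates assign to each value a level in the range of $\lambda$, and to all rows one higher level. The frame also has:

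- the relations of $\varphi$, on values;
- for each variable $v$, a function sending each row $s$ to a value $s(v)$ of level $\lambda(v)$;
- for each non-constancy atom $\alpha_i$, a list of $d$ partial functions from tuples with the levels of $\bar x_i$ to values of level $\lambda(z_i)$, whose results at $\bar a$ are the *$i$-options* of $\bar a$;
- $m$ constants naming values.

We require that $s(z_i)$ is an $i$-option of $s(\bar x_i)$ for every row $s$ and non-constancy atom $\alpha_i$. For a constancy atom, the options of the empty tuple are all elements of the base.

A *solution* is a tuple $\bar f$ of partial functions such that every defined value $f_i(\bar a)$ is an $i$-option of $\bar a$ and every row satisfies $\varphi[\bar f]$. We write $\mathrm{Sol}(Y)$ for the set of solutions of a frame $Y$.

Closed subsets of frames, free amalgams of frames, and structures locally like a frame are again frames. Solutions restrict to closed subsets. A solution of a free amalgam is the same as a family of solutions of the parts that agree on the common subset.

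Every function of a frame lowers the level. Hence *the size of the closure of $n$ elements is bounded by a computable function of $n$, $\varphi$ and $d$.*

**Lemma 9.** *Solvability of $d$-frames many-one reduces to $\mathrm{MC}_d(\varphi)$ in polynomial time. Conversely, if solvability of $d$-frames is in P, then so is $\mathrm{MC}_d(\varphi)$.*

*Proof.* Given a frame, freely amalgamate $m+1$ copies over its base $K$. The values and rows of the amalgam give a structure and a team of fan-out at most $d$. A solution of the frame can be repeated on all copies.

Conversely, let $\bar f$ witness that this team satisfies $\varphi$. Some copy contains, outside $K$, none of the at most $m$ values chosen for the constancy atoms. Restrict $\bar f$ to that copy and discard results that are not options. Every equation that was true for a row of the copy stays true, so we obtain a solution.

For the second statement, let $(\mathcal M,T)$ be given. *Tag* its elements with levels: use values $(a,\ell)$, interpret the relations by first components, and give row $s$ the value $(s(v),\lambda(v))$ at $v$. All literals keep their truth values, because equality literals compare variables of the same level. Take as options the dependent values that occur in rows. By Lemma 1, $(\mathcal M,T)\models\varphi$ if and only if one of the polynomially many choices of constants gives a solvable frame. ∎

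**Definition 10.** A *system* $\Lambda$ over a frame $B$ assigns a set $\Lambda(Y)\subseteq\mathrm{Sol}(Y)$ to each closed $Y\subseteq B$, and is closed under restriction. A *morphism* of systems is a family of maps, one for each $Y$, that commutes with restriction. An $n$-ary *operation* of $\Lambda$ is a family $p_Y\colon\Lambda(Y)^n\to\Lambda(Y)$ that commutes with restriction.

We call $(\varphi,d)$ *tame* if the system $\mathrm{Sol}$ over every $d$-frame has a Siggers operation.

### 3.1 Membership in P

Tameness gives a different operation for each frame. Proposition 4 lets us choose these operations uniformly on frames of bounded size.

**Lemma 11.** *Suppose that $(\varphi,d)$ is tame, and fix $N$. The following problem is in P. The input is a family of $d$-frames of size at most $N$ with a common base, together with a list of pairs $(Y',Y)$ of members such that $Y'$ is a substructure of $Y$. The question is whether one can choose a solution for each member so that, for each listed pair, the solution of $Y$ restricts to that of $Y'$.*

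*Proof.* Order the union of the input frames linearly. There are finitely many ordered bases $K$ up to isomorphism, so fix one. Let $A_1,\dots,A_t$ represent the ordered frames of size at most $N$ with base $K$. Let $B$ be their free amalgam over $K$, with an order extending their orders.

Take $C$ from Proposition 4 and a Siggers operation $p$ of $\mathrm{Sol}$ over $C$. Colour each closed $Y\cong A_j$ by the operation that $p_Y$ induces on $\mathrm{Sol}(A_j)$ through the unique ordered isomorphism. Give all other closed sets one further colour. The number of colours does not depend on $C$.

A homogeneous copy of $B$ gives Siggers operations $p_j$ on $\mathrm{Sol}(A_j)$. They commute with restriction along every ordered embedding $A_j\to A_l$, because each such embedding occurs inside that copy.

Form a finite template whose domain is the product of the nonempty sets $\mathrm{Sol}(A_j)$. For each embedding $A_j\to A_l$ between solvable frames, include the binary relation stating that coordinate $l$ of the first entry restricts to coordinate $j$ of the second. The $p_j$ together form a Siggers polymorphism of this template. If some input frame has no solution, reject. Otherwise the input is an instance of the CSP of the template, and Proposition 5(1) applies. ∎

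**Theorem 12.** *If $(\varphi,d)$ is tame, then $\mathrm{MC}_d(\varphi)$ is in P.*

*Proof.* Given a frame, apply Lemma 11 to its base and all closed subsets of closures of single rows, listing all inclusions. These sets have bounded size. A solution of the frame gives a compatible choice by restriction.

Conversely, given a compatible choice, read $f_i(\bar a)$ from the solution of the closure of $\bar a$ whenever that closure belongs to the family. The resulting $\bar f$ agrees with the chosen solution on the closure of each row, so it is a solution. Now apply Lemma 9. ∎

### 3.2 NP-completeness

Let $B$ be a $d$-frame, with base $K$, over which $\mathrm{Sol}$ has no Siggers operation. We first pass to a core and locate an element $e$ responsible for the failure. We then build an edge gadget whose two ends consist of copies of $e$.

**Lemma 13.** *There are a system $\Lambda$ over $B$ and a morphism $\rho\colon\mathrm{Sol}\to\mathrm{Sol}$ such that:*

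1. *$|\Lambda(K)|=1$, and $\Lambda$ has no Siggers operation;*
2. *$\rho h$ is an automorphism of $\Lambda$ for every morphism $h\colon\Lambda\to\mathrm{Sol}$;*
3. *if $u\in\mathrm{Sol}(Y)$ and $\rho(u)|_K\in\Lambda(K)$, then $\rho(u)\in\Lambda(Y)$.*

*Proof.* Choose $\rho$ whose image $\Delta$ has the smallest total size. Every morphism $\Delta\to\Delta$ is then bijective. Moreover, $\Delta$ has no Siggers operation, since precomposing with $\rho$ would give one for $\mathrm{Sol}$.

For $\kappa\in\Delta(K)$, let $\Delta_\kappa$ consist of the members of $\Delta$ that restrict to $\kappa$. A morphism $\Delta_\kappa\to\Delta$ extends by the identity to a morphism $\Delta\to\Delta$. This extension is bijective and fixes the other elements of $\Delta(K)$, so it fixes $\kappa$. The original morphism is therefore an automorphism of $\Delta_\kappa$. Thus every $\Delta_\kappa$ satisfies (2) and (3).

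Suppose that every $\Delta_\kappa$ has a Siggers operation $g$. Composing with the inverse of the automorphism $u\mapsto g(u,\dots,u)$ makes $g$ idempotent. Apply Proposition 5(2) to the product of the nonempty sets $\Delta_\kappa(Y)$. We obtain idempotent cyclic operations $c_\kappa$ of a common prime arity $n$.

Order $\Delta(K)$ and define an $n$-ary operation of $\Delta$ as follows. If all arguments restrict to the same $\kappa$, apply $c_\kappa$. Otherwise the tuple of their restrictions to $K$ has a unique lexicographically least rotation, and we return the argument at which that rotation starts. This operation is idempotent and cyclic. By Proposition 5(2), $\Delta$ has a Siggers operation, a contradiction. Hence some $\Delta_\kappa$ can be taken as $\Lambda$. ∎

Let $\mathcal C_n$ be the set of idempotent $n$-ary operations of $\Lambda$, and let $\mathcal C=\bigcup_n\mathcal C_n$. The next proof mixes two operations, in the spirit of the mashups of [5].

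**Lemma 14.** *There are a closed set $X$, an element $e\in X$ such that $Z=X\setminus\{e\}$ is closed, and maps $\xi\colon\mathcal C_n\to[n]$ with $\xi(p(q_1,\dots,q_n))=\xi(q_{\xi(p)})$, such that:*

1. *$\xi(p)$ is determined by $p_X$;*
2. *$\xi(p)$ is determined by the maps $p_Y$ with $e\notin Y$;*
3. *for each $n$, there are $t_1,\dots,t_n\in\mathcal C_n$ with $\xi(t_i)=i$ that agree on all closed subsets of $Z$.*

*Proof.* Regard each nonempty $\Lambda(Y)$ as an algebra with operations $\mathcal C$. Say that $Y$ *carries* a trivial algebra $D$ if a subalgebra of $\Lambda(Y)$ maps homomorphically onto $D$. We use an argument from [8].

$(*)$ *If a subalgebra $S$ of a finite product of algebras $\Lambda(Y)$ maps onto $D$, then one of these $Y$ carries $D$.*

Indeed, take $S$ minimal. By idempotence, the fibres of a coordinate projection are subalgebras. So either the projection is constant on $S$, or the map onto $D$ is constant on each fibre and factors through the projection. Some projection is not constant, which proves $(*)$.

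By Proposition 5(2) and $(*)$, some closed set carries a trivial algebra $D$. Let $X$ be an inclusion-minimal closed set carrying $D$. Let $\xi(p)$ be the index of the projection that $p$ induces on $D$. The composition rule and (1) follow.

$(**)$ *If no member of a family $\mathcal Y$ carries $D$, then there are $p_1,p_2\in\mathcal C_2$ with $\xi(p_j)=j$ that agree on every $Y\in\mathcal Y$.*

To see this, consider the tables $(p_Y(u,v))_{Y\in\mathcal Y,\ u,v\in\Lambda(Y)}$ for $p\in\mathcal C_2$. They form a subalgebra of a product. If the table determined $\xi(p)$, this subalgebra would map onto $D$, contradicting $(*)$.

We claim that some $Y_0\not\supseteq X$ carries $D$. Otherwise, apply $(**)$ to all closed $Y\not\supseteq X$. Choose $a,b\in\Lambda(X)$ that map to the two elements of $D$, and define

$$q_Y(u,v)=\begin{cases}(p_2)_Y(u,v)&\text{if }X\subseteq Y\text{ and }(u|_X,v|_X)=(b,a),\\ (p_1)_Y(u,v)&\text{otherwise.}\end{cases}$$

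Restriction to a superset of $X$ preserves the case distinction, and on all other sets $p_1$ and $p_2$ agree. Hence $q\in\mathcal C_2$. But $q(a,b)$ and $q(b,a)$ both have the same image in $D$ as $a$, so $q$ is not a projection on $D$. This contradiction proves the claim.

Let $e$ be an element of $X\setminus Y_0$ of highest level. Since $p_{Y_0}$ determines $\xi(p)$, statement (2) holds. The element $e$ is not a constant, because $K\subseteq Y_0$. Nor is it the result of a function at a tuple from $X$: the entries would have higher level, so they would lie in $Y_0$, and then so would $e$. Thus $Z$ is closed.

By minimality of $X$, we can apply $(**)$ to the closed subsets of $Z$. With the resulting $p_1,p_2$, put

$$t_i=p_{\varepsilon_1}\big(x_1,p_{\varepsilon_2}(x_2,\dots,p_{\varepsilon_{n-1}}(x_{n-1},x_n)\dots)\big),$$

where $\varepsilon_j=2$ for $j<i$ and $\varepsilon_j=1$ otherwise. This proves (3). ∎

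Let $\Lambda^{[n]}(Y)$ be the set of $n$-tuples over $\Lambda(Y)$ whose entries agree on $Y\cap Z$. A *relative operation* is a family of maps $\Lambda^{[n]}(Y)\to\mathrm{Sol}(Y)$ that commutes with restriction.

**Lemma 15.** *There are no relative operations $g,h_1,h_2$, of arities $6,3,3$, such that*

- *$h_1$ agrees with $g^1$, and $h_2$ agrees with $g^2$, on every closed $Y$ with $e\notin Y$, and*
- *$h_1$ agrees with $h_2$ on every closed $Y\subseteq X$.*

*Proof.* Suppose that they exist, and compose them with $\rho$. By Lemma 13(2), their restrictions to constant tuples become automorphisms of $\Lambda$. Since $\Lambda^{[n]}(K)$ consists of one constant tuple, Lemma 13(3) shows that all their values lie in $\Lambda$. Compose each operation with the inverse of its automorphism. Wherever two operations agree, these automorphisms agree too, so the hypotheses are preserved. We may thus assume that $g,h_1,h_2$ are idempotent and take values in $\Lambda$.

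Call members of $\mathcal C_n$ *aligned* if they agree on all closed subsets of $Z$. Each of $g,h_1,h_2$, and each member of $\mathcal C$, can be applied to aligned operations. The result belongs to $\mathcal C_n$ and is aligned with them.

*A digraph.* Regard $\mathcal C_3$ as a finite algebra under composition with $\mathcal C$, and call $\xi(a)$ the *colour* of $a$. By Lemma 14(3), there is an aligned subalgebra containing all three colours. Let $V$ be a minimal one, and choose $v_i\in V$ of colour $i$. Let $W$ be the set of members of $\mathcal C_6$ aligned with the six operations given by Lemma 14(3). Put

$$E=\{(w^1(v_1,v_2,v_3),\ w^2(v_1,v_2,v_3))\mid w\in W\}\subseteq V^2.$$

If $\xi(w)$ is the argument $(i,j)$, then the arc given by $w$ has colours $(i,j)$. So every arc joins different colours, and all six colour pairs occur. Since $W$ is closed under $\mathcal C$ and under $g,h_1,h_2$, so is $E$.

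Let $\pi\colon[3]\to[3]$ have no fixed point. The arcs with colours of the form $(i,\pi(i))$ form a subalgebra of $E$. Their tails form a subalgebra of $V$ containing all colours, which must be $V$. Thus every vertex has an out-neighbour of each other colour, and the same holds for in-neighbours. In particular, $V$ is the projection of $E$, so it is closed under $g,h_1,h_2$.

The transitive closure of "having a common out-neighbour" is a congruence of $V$, so its classes are subalgebras. Each class contains all colours: to pass from colour $i$ to colour $j$, use an out-neighbour of the third colour. By minimality there is only one class. Hence the head of any arc is joined to its tail by a walk with equally many forward and backward arcs. Adding the arc gives a closed walk as required in Proposition 5(3).

*A quotient.* Let $\sim$ be the equivalence on $V$ generated by two equivalences: agreement on all closed $Y\subseteq X$, and agreement on all closed $Y$ with $e\notin Y$. Both are preserved by $g$, and therefore so is $\sim$. By Lemma 14(1,2), equivalent vertices have the same colour. For every $\bar a\in V^3$, the hypotheses give

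$$g^1(\bar a)\sim h_1(\bar a)\sim h_2(\bar a)\sim g^2(\bar a).$$

Thus $g$ induces an idempotent Siggers polymorphism of $(V,E)/{\sim}$. This quotient has no sources or sinks and inherits the closed walk. By Proposition 5(3) it has a loop, so some arc of $E$ joins equal colours. This is a contradiction. ∎

**Lemma 16.** *There is a $d$-frame $C$ with closed subsets $P_1,P_2$ whose union is closed and is their free amalgam over $A=P_1\cap P_2$, and there is an isomorphism $\theta\colon P_1\to P_2$ fixing $A$ pointwise, such that:*

1. *there are $\nu_1,\nu_2,\nu_3\in\mathrm{Sol}(P_1)$, agreeing on $A$, such that for all $i\ne j$ some solution of $C$ restricts to $\nu_i$ on $P_1$ and to $\theta(\nu_j)$ on $P_2$;*
2. *no solution $\sigma$ of $C$ satisfies $\theta(\sigma|_{P_1})=\sigma|_{P_2}$.*

*Proof.* Expand the language of frames by unary predicates recording a *position* in $B$, two unary *marks* $1$ and $2$, a partial unary function $\theta$, and relations for the graphs of six solutions $\sigma_{ij}$. We define *pieces* of two kinds, in which a copy of $b\in B$ has position $b$.

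- For closed $Y$ and $\bar u\in\Lambda^{[6]}(Y)$, the piece $G(Y,\bar u)$ is a copy of $Y$ with $\sigma_{ij}=u_{ij}$. It has no marks, and $\theta$ is undefined.
- For closed $Y\ni e$, $\bar u\in\Lambda^{[3]}(Y)$ and $k\in\{1,2\}$, the piece $H_k(Y,\bar u)$ is obtained from the free amalgam of frames $Y_1,Y_2$ over $Y\cap Z$. Here $Y_k$ is a copy of $Y$, and $Y_{3-k}$ is a copy of $Y\cap X$. The copy of $e$ in $Y_l$ has mark $l$, and $\theta$ exchanges the two copies of $e$. The solution $\sigma_{ij}$ is given by $u_i$ on $Y_1$ and by $u_j$ on $Y_2$.

The last clause is consistent because the entries of $\bar u$ agree on $Y\cap Z$.

Order each piece by position, using a fixed order of $B$, with mark $1$ before mark $2$. Since $|\Lambda(K)|=1$, all pieces have the same expanded base. Let $B^*$ be their free amalgam over it, with an order extending their orders. Take $C$ from Proposition 4 for $B^*$, with $q$ at least the number of solutions of any piece.

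In both $B^*$ and $C$, let $A$ consist of the elements with position in $Z$, and let $P_k$ be $A$ together with the elements of mark $k$. The following statements hold in $B^*$ by construction.

- The underlying structure is a $d$-frame, and each $\sigma_{ij}$ is a solution.
- Every frame function maps tuples from $P_1\cup P_2$ into $A$. Here we use that $X$ and $Z$ are closed and that functions lower levels.
- No tuple in a frame relation or in the domain of a frame function contains both marks.
- Extended by the identity on $A$, the map $\theta$ is a frame isomorphism $P_1\to P_2$ carrying $\sigma_{ij}$ to $\sigma_{ji}$.
- The restriction $\sigma_{ij}|_{P_1}$ depends only on $i$, and $\sigma_{ij}|_A$ depends on neither index.

Each statement can be checked on closures of atomic tuples in the expanded language. They therefore hold in $C$ as well. They give the structural assertions of the lemma, and they give (1) with $\nu_i=\sigma_{ij}|_{P_1}$.

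For (2), suppose that $\sigma$ is such a solution. Colour each closed set that is isomorphic to an ordered piece by the restriction of $\sigma$, transported to a fixed representative of its type. Colour the other closed sets arbitrarily, and take a homogeneous copy of $B^*$. In this copy, define:

- $g_Y(\bar u)$ as the restriction of $\sigma$ to $G(Y,\bar u)$;
- $(h_k)_Y(\bar u)$, for $e\in Y$, as the restriction of $\sigma$ to the part $Y_k$ of $H_k(Y,\bar u)$;
- $(h_k)_Y=g^k_Y$ for $e\notin Y$.

Using positions, we read these restrictions as solutions of $Y$.

Let $Y'\subseteq Y$ be closed. The elements of a piece with position in $Y'$ form a closed set. In $G(Y,\bar u)$, this set is a copy of $G(Y',\bar u|_{Y'})$. In $H_k(Y,\bar u)$, it is a copy of $H_k(Y',\bar u|_{Y'})$ if $e\in Y'$, and otherwise a copy of the piece defining $g^k_{Y'}(\bar u|_{Y'})$. By homogeneity, $g,h_1,h_2$ commute with restriction, so they are relative operations.

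If $e\in Y\subseteq X$, then $H_1(Y,\bar u)$ and $H_2(Y,\bar u)$ are isomorphic ordered structures. Homogeneity and the assumption on $\sigma$ give $(h_1)_Y=(h_2)_Y$. If $Y\subseteq Z$, the same equation holds because $\Lambda^{[3]}(Y)$ contains only constant tuples. This contradicts Lemma 15. ∎

**Theorem 17.** *If $(\varphi,d)$ is not tame, then $\mathrm{MC}_d(\varphi)$ is NP-complete.*

*Proof.* Take the gadget of Lemma 16. For $\beta\in\mathrm{Sol}(A)$, define a graph $\Gamma_\beta$ on the solutions of $P_1$ that extend $\beta$. Join $\nu$ and $\nu'$ if both $\nu\cup\theta(\nu')$ and $\nu'\cup\theta(\nu)$ extend to solutions of $C$. All these graphs are loopless by Lemma 16(2), and one contains a triangle by Lemma 16(1). Among those containing a triangle, choose $\Gamma$ maximal in the homomorphism preorder.

Given a graph $G$, let $G'$ be the disjoint union of $G$ and $\Gamma$. Then $G\to\Gamma$ if and only if $G'\to\Gamma_\beta$ for some $\beta$. Indeed, $\Gamma\to\Gamma_\beta$ implies that $\Gamma_\beta$ contains a triangle, and hence that $\Gamma_\beta\to\Gamma$.

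Freely amalgamate copies $P_v$ of $P_1$ over $A$, one for each vertex $v$ of $G'$. For every ordered pair $(u,v)$ of adjacent vertices, freely attach a copy of $C$ by identifying $P_1\cup P_2$ with $P_u\cup P_v$, using $\theta$ on the second part. The resulting $d$-frame is solvable exactly when $G'\to\Gamma_\beta$ for some $\beta$. Since $C$ and $\Gamma$ are fixed, the construction takes polynomial time. Proposition 5(4) and Lemma 9 complete the proof. ∎

*Proof of Theorem 6.* The dichotomy follows from Theorems 12 and 17. For the last assertion, compute the finitely many templates of Lemma 11 used in Theorem 12, and test them for Siggers polymorphisms. If all have one, the algorithm of Theorem 12 applies. Otherwise $(\varphi,d)$ is not tame, and Theorem 17 applies. ∎

## 4 Teams of unbounded fan-out

**Definition 18.** A formula is *separated* if its variables can be divided into *inputs* and *outputs* so that:

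- determinants consist of inputs;
- dependent variables and variables in equality literals are outputs;
- comparability under inclusion is a transitive relation on the nonempty determinants.

The non-constancy atoms of a separated formula fall into *chains*. Determinants within a chain are linearly ordered by inclusion, and determinants from different chains are incomparable. The third condition is automatic if all nonempty determinants have the same size, in particular for unary atoms.

We need a coherence property of chains. Put $d_0=1$ and $d_\ell=d_{\ell-1}(d_{\ell-1}+1)$.

**Lemma 19.** *Consider a chain of $\ell$ atoms. Suppose each assignment $s$ of a team is given a monotone Boolean condition on the equations $f_i(s(\bar x_i))=s(z_i)$ of the chain. If the conditions cannot all be met, then those of some set of at most $d_\ell$ assignments cannot be met.*

*Proof.* For $\ell=0$, one of the conditions is false. For $\ell>0$, let $\alpha_i$ have the smallest determinant. Assignments that differ on $\bar x_i$ share no function arguments, so we may assume that all agree on $\bar x_i$. Then $f_i$ amounts to a single choice $b$.

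With $b$ undefined, induction gives a failing set $J$ of size at most $d_{\ell-1}$. This set also fails for every $b\notin\{s(z_i)\mid s\in J\}$. For each of the at most $d_{\ell-1}$ remaining choices, induction gives another failing set. The union of all these sets fails for every $b$ and has size at most $d_\ell$. ∎

**Theorem 20.** *If $\varphi$ is separated, then $\mathrm{MC}(\varphi)$ is in P or NP-complete.*

*Proof.* Give the outputs level $0$ and the inputs distinct positive levels. Let $d=d_r$. If $(\varphi,d)$ is not tame, apply Theorem 17. Assume that it is tame.

Given $(\mathcal M,T)$, tag the values with levels as in Lemma 9. Try all choices of $m$ constants of level $0$, and let $K$ be the frame they form. Number the chains $1,\dots,t$. We define further frames with base $K$ and with the induced relations.

- Let $c$ be a chain and $J$ a nonempty set of at most $d$ rows. The frame $F_c(J)$ has no rows. It consists of $K$ and the values of the rows in $J$ at the variables of chain $c$. The atoms of this chain have exactly the options occurring in $J$, and atoms of other chains have none.
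- For $s\in J$, the frame $F_c(J,s)$ is the closure in $F_c(J)$ of the values of $s$ at the variables of chain $c$.
- For sets $J_1,\dots,J_t$ containing $s$, the frame $F(s,\bar J)$ is the union of $K$, the frames $F_c(J_c,s)$, the row $s$, and its values.

These are polynomially many $d$-frames of bounded size. Moreover, $F_c(J_c,s)$ is a substructure of $F(s,\bar J)$. Its input values are those of $s$ at the largest determinant of chain $c$, and that determinant contains no determinant of another chain.

Apply Lemma 11 to these frames and $K$. List the inclusion of $K$ in every frame, and the inclusions $F_c(J,s)\subseteq F_c(J)$ and $F_c(J_c,s)\subseteq F(s,\bar J)$. We claim that $(\mathcal M,T)\models\varphi$ if and only if a compatible choice exists for some $K$.

Suppose $\bar f$ witnesses satisfaction. Choose $K$ to contain its values for the constancy atoms. On each frame, keep those results of $\bar f$ that are options. This gives a compatible choice.

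Conversely, take a compatible choice. For a row $s$ and a chain $c$, impose the following monotone condition: for some $J\ni s$, all equations of chain $c$ that hold for $s$ in the chosen solution of $F_c(J)$ are true. The solution of $F_c(J)$ meets the conditions of all rows in $J$. By Lemma 19, there are functions for chain $c$ that meet all the conditions.

Combine these functions over all chains with the solution of $K$, obtaining $\bar f$. For a row $s$, choose sets $J_1,\dots,J_t$ witnessing its conditions. Every equation true for $s$ in the solution of $F(s,\bar J)$ is true under $\bar f$. Hence $s$ satisfies $\varphi[\bar f]$. ∎

**Encoding constraint satisfaction.** Every finite-domain CSP is polynomial-time equivalent to the CSP of a digraph [11]. The next proposition therefore shows that all these problems fall under Theorem 20.

**Proposition 21.** *For every finite digraph $H$ with at least one arc, there is a separated formula $\varphi$, with only unary and constancy atoms, such that $\mathrm{MC}(\varphi)$ is polynomial-time equivalent to $\mathrm{CSP}(H)$.*

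*Proof.* Use two inputs $x$ and $u$. For each arc $a=(a_1,a_2)$, introduce Boolean symbols $P_{a,1},P_{a,2}$ of sort $x$ and $Q_a$ of sort $u$. A *conflict* is a pair $\{Q_a,Q_b\}$ with $a\ne b$, or a pair $\{P_{a,j},P_{b,l}\}$ with $a_j\ne b_l$. Each conflict $\gamma=\{S,S'\}$ has two further symbols $M_\gamma,N_\gamma$ of its sort. Consider the constraint types

$$\begin{aligned}(\gamma,1)&:\ M_\gamma\land(\neg S\lor\neg S'),\\ (\gamma,2)&:\ \neg M_\gamma\lor N_\gamma,\\ (j)&:\ \textstyle\bigvee_\gamma\neg N_\gamma\lor\bigvee_a(Q_a\land P_{a,j})\qquad(j=1,2).\end{aligned}$$

Each type arises from

$$\textstyle\Theta=\bigvee_\gamma N_\gamma\lor\Big(\bigwedge_\gamma M_\gamma\land\bigvee_a\big(Q_a\land(P_{a,1}\lor P_{a,2})\big)\Big)$$

by keeping each symbol, negating it, or replacing it by true or false. Every symbol occurs once in $\Theta$.

Use outputs $c_0,c_1,w$, an output $y_S$ for each symbol $S$, and a unary relation for each type. Let $\eta$ be a quantifier-free first-order formula stating that $c_0\ne c_1$, that $w$ has exactly one type, and that $y_S=c_1$ or $y_S=c_0$ when this type keeps or negates $S$, respectively. Obtain $\Theta'$ by replacing each symbol $S$ of sort $v$ with

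$$(\text{the type of }w\text{ makes }S\text{ true})\lor\big((\text{it keeps or negates }S)\land\mathrm{dep}(v,y_S)\big).$$

Put $\varphi=\mathrm{dep}(c_0)\land\mathrm{dep}(c_1)\land\eta\land\Theta'$. The first three conjuncts can be checked in polynomial time. If they hold, then by Lemma 1 the team satisfies $\varphi$ exactly when truth values can be given to the symbols at each value of $x$ and $u$ so that every row's constraint holds. Every family of such constraints arises from a team.

Call a value of $x$ or $u$ *complete* if it has both constraints $(\gamma,1)$ and $(\gamma,2)$ for every conflict of its sort. At an incomplete value, choose $\gamma$ with a missing constraint. Make $N_\gamma$ and all $P$- and $Q$-symbols false, make $M_\gamma$ false exactly if $(\gamma,1)$ is missing, and make the other symbols true. This satisfies every constraint involving that value. At a complete value, the conflict constraints force all $N_\gamma$ to be true and exclude all conflicts.

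It remains to assign arcs to the complete $u$-values and vertices to the complete $x$-values, where a constraint $(j)$ requires the vertex to be the $j$-th end of the arc. Identify $x$-values attached to the same end of the same $u$-value, and supply fresh vertices for missing ends. This gives an equivalent instance of $\mathrm{CSP}(H)$. Conversely, any digraph is encoded by complete values for its vertices and arcs. ∎

## 5 Implication and coherence

This section needs no bound on the fan-out. Both results follow from one lemma.

**Lemma 22.** *Let $\chi(\bar f)$ be a positive Boolean combination of literals and equations $f_i(\bar x_i)=z_i$, and let $\psi$ be a formula. Suppose the variables have levels such that each $z_i$ is lower than all variables of $\bar x_i$, and every equality literal of $\chi$ or $\psi$ compares variables of equal level. Then it is decidable whether $\psi$ holds in every $(\mathcal M,T)$ for which some $\bar f$ makes $\chi(\bar f)$ true throughout $T$.*

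*Proof.* Define a *model* like a frame, but with the functions $f_i$ in place of options and constants, and require every row to satisfy $\chi$. By positivity, nullary $f_i$ may be assumed to be defined, and we treat them as constants. Tagging values with levels preserves $\chi$ and does not change whether $\psi$ holds. So we must decide whether the team of every model satisfies $\psi$.

Closed subsets of models, free amalgams of models, and structures locally like a model are models. Since functions lower levels, the models generated by at most two rows have computably bounded size.

A *marking* assigns to each row a set of occurrences of dependence atoms of $\psi$, subject to two conditions. The row must satisfy $\psi$ classically when exactly these occurrences are read as true. Any two rows marked with the same occurrence must together satisfy that atom. By Lemma 1, the team of a model satisfies $\psi$ if and only if the model has a marking.

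A *rule* for an ordered base $K$ assigns a set of occurrences to each ordered isomorphism type of the closure of a row with base $K$. It is *valid* if it gives a marking of every ordered model with base $K$ generated by at most two rows. There are finitely many bases and rules, and validity is decidable. We claim that every model has a marking if and only if every base has a valid rule.

Given valid rules, order a model arbitrarily and apply the rule for its base. The result is a marking, since both conditions involve at most two rows.

Conversely, suppose every model has a marking, and fix $K$. Let $B$ be the free amalgam over $K$ of representatives of all ordered models with base $K$ generated by at most two rows, with an order extending their orders. Take $C$ from Proposition 4. It is a model, so it has a marking. Colour the closure of each row by the set assigned to that row, and the other closed sets arbitrarily. A homogeneous copy of $B$ defines a valid rule. ∎

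**Theorem 23.** *Implication $\Sigma\models\psi$ is decidable for finite sets $\Sigma$ of formulas and formulas $\psi$ such that $\bigwedge\Sigma$ remains acyclic when the equality literals of $\psi$ are added. In particular, it is decidable when $\Sigma\cup\{\psi\}$ consists of disjunctions of dependence atoms and $\bigwedge\Sigma$ is acyclic.*

*Proof.* Apply Lemma 22 with $\chi=(\bigwedge\Sigma)[\bar f]$, and use Lemma 1. ∎

The dependence atoms of the conclusion may form cycles. For instance, $\psi$ may be $\mathrm{dep}(x,y)\lor\mathrm{dep}(y,x)$.

A formula is *$k$-coherent* if a team satisfies it whenever all subteams of size at most $k$ do [16]. Allowing infinite teams does not change this notion [1, Thm. 16]. The next proof adapts the 1-tolerant polymorphisms of Larose, Loten and Tardif [17].

**Theorem 24.** *Given an acyclic formula $\varphi$ and $k\ge1$, it is decidable whether $\varphi$ is $k$-coherent.*

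*Proof.* Take $k+1$ tuples $\bar f^0,\dots,\bar f^k$ of function symbols, and put

$$\textstyle\chi=\bigvee_{j=0}^k\bigwedge_{l\ne j}\varphi[\bar f^l].$$

We show that $\varphi$ is $k$-coherent if and only if $\chi$ implies $\varphi$ in the sense of Lemma 22.

Suppose that $\varphi$ is $k$-coherent and $\chi$ holds throughout $T$. Each assignment falsifies at most one $\varphi[\bar f^l]$. Any set of at most $k$ assignments therefore satisfies a common one, and coherence shows that $T$ satisfies $\varphi$.

If $\varphi$ is not $k$-coherent, there is an inclusion-minimal team $T$ that fails $\varphi$ and contains distinct assignments $s_0,\dots,s_k$. Choose $\bar f^l$ to witness that $T\setminus\{s_l\}$ satisfies $\varphi$. Then $\chi$ holds throughout $T$, although $T$ fails $\varphi$. ∎

## 6 Outlook

Three questions are left open by these results.

1. Does the dichotomy hold for all acyclic formulas on all teams? By Theorem 17, it would suffice to show that $\mathrm{MC}(\varphi)$ is in P whenever $(\varphi,d)$ is tame for every $d$. The exponent in Theorem 12 may depend on $d$, and Lemma 19 does not extend to arbitrary families of determinants.
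2. Which cyclic formulas admit a similar classification? We use acyclicity both to bound closures and to find the element $e$ in Lemma 14. Both arguments break down for $\mathrm{dep}(x,y)\lor\mathrm{dep}(y,x)$, although its model checking problem is in L [12].
3. Is it decidable whether an acyclic formula is $k$-coherent for some $k$? By [1], this is the same as deciding first-order rewritability. Theorem 24 shows that the positive instances are recursively enumerable.
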